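# ON BOUNDING OPTION PRICES FROM MANY MOMENTS: A COMPRESSION APPROACH

Claude

*Autonomous unpublished manuscript*

Bertsimas and Popescu showed that the best bounds on the price of an option on one asset, given $n$ moments of the asset price, are the values of semidefinite programs with matrices of order $n+1$. We show that, at any prescribed accuracy, the size of the program need not depend on $n$. Consider a continuous piecewise polynomial payoff with $d$ breakpoints and pieces of degree at most $r$, the last of degree at most $n$. For additive accuracy $\varepsilon$, measured relative to the coefficients of the payoff, we construct a program with $d\cdot\mathrm{polylog}(dr/\varepsilon)$ variables. The moments are processed once, in $O(n\log^2 n)$ exact arithmetic operations. The remaining work is independent of $n$ and of the conditioning of the moments. It is $(dr+d^{3/2})\,\mathrm{polylog}(dr/\varepsilon)$ for a deterministic algorithm, and $dr\,\mathrm{polylog}(dr/\varepsilon)$ with a randomized solver of Gu and Song, which makes the total nearly linear in the length of the input. The size bound persists when bid and ask prices of calls are added, at the cost of slightly widening the spreads.

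## 1. INTRODUCTION

Without a model for the dynamics of an asset, the absence of arbitrage only confines the price of an option to an interval. Bertsimas and Popescu (2002, Theorems 1 and 2) proved that when $n$ risk-neutral moments are known, the endpoints of this interval are the values of semidefinite programs. These programs have a matrix variable of order $n+1$ for each piece of the payoff. This suggests three questions:

(1) Must the program grow with the number of moments?

(2) Can the bounds be computed in time nearly linear in the length of the input, however ill-conditioned the moments are?

(3) Can observed option prices be added without bringing back the dependence on $n$?

For few moments the bounds on a call are explicit. Scarf (1958) and Lo (1987) treat two moments, and Jansen et al. (1986) treat up to four. For general $n$, the theory of Tchebycheff systems (Karlin and Studden 1966) gives the extremal distributions for payoffs whose $(n+1)$st derivative has one sign, a class that excludes the call. Later work on the option problem includes the cutting plane method of Gotoh and Konno (2002) and the hierarchies of Henrion et al. (2022). The fastest algorithms we know in the literature that apply to the program of Bertsimas and Popescu are the sum-of-squares interior point methods of Papp and Yıldız (2019) and Jiang et al. (2022). For a fixed number of pieces, their bounds are of order $n^{\omega+1/2}$, where $\omega\ge2$ is the exponent of matrix multiplication. They also carry a logarithmic factor that depends on the accuracy and on the conditioning of the instance.

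To state our results, take the interest rate to be zero and let $n\geq 2$. The best upper bound for a payoff $\phi$ is

$$U(\phi)=\sup\{E[\phi(X)] : X\ge0,\ E[X^a]=q_a,\ a=0,\dots,n\},\tag{1}$$

where $q_0=1$. The best lower bound is $-U(-\phi)$, so we discuss only upper bounds. We make two assumptions.

**(A1)** Problem (1) is feasible.

**(A2)** The payoff $\phi$ is continuous. For some $0=k_0<k_1<\dots<k_d<k_{d+1}=\infty$ with $d\ge 1$, it equals a polynomial $\phi_m$ on $[k_m,k_{m+1})$. All pieces have degree at most $r$, where $r\ge1$, and $\deg\phi_d\le n$.

Write $g_m=\phi_{m-1}-\phi_m=\sum_a g_{m,a}x^a$. For $0<\varepsilon<1$, put

$$\Lambda=\Lambda(\phi)=\sum_{m=1}^d\sum_{a=0}^r|g_{m,a}|\,k_d^{\,a},\qquad L=\lceil\log_2(24dr/\varepsilon)\rceil.$$

We seek $U(\phi)$ within $\varepsilon\Lambda$. For a call with strike $k$, $\Lambda=2k$. Running times count exact real arithmetic operations, including square roots and comparisons. All implied constants are absolute.

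Our results are arranged as follows.

1. In §2 we give an exact semidefinite formulation for rational payoffs with simple poles off $[0,\infty)$. Its size depends only on the number of poles.

2. In §3 we construct, under (A1) and (A2), a program with $O(dL^6)$ variables and matrix inequalities of order $O(L^2)$ whose value is within $\varepsilon\Lambda/2$ of $U(\phi)$. This answers Question (1).

3. In §4 we compute $U(\phi)$ within $\varepsilon\Lambda$ in $O(n\log^2n)+(dr+d^{3/2})L^{O(1)}$ operations. With the randomized solver of Gu and Song (2022), the count is $O(n\log^2n)+drL^{O(1)}$. This answers Question (2). For a call, the cost is $O(n\log^2n)+\mathrm{polylog}(1/\varepsilon)$, where the first term is the cost of solving one Hankel linear system by fast methods.

4. In §5 we show that one feasible region serves all such payoffs with the same breakpoints. Quoted prices can then be added, up to a slight widening of the spreads, which answers Question (3).

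Several ingredients come from other work. The parametrization in §2 is Nevanlinna's, and it has recently been used to bound smeared spectral functions (Abbott et al. 2025). Rational approximation of a kink with $O(\log^2(1/\varepsilon))$ poles goes back to Newman (1964). The closest idea we know is that of Casulli and Simunec (2024), who use rational approximation to compress a Lanczos matrix when evaluating a function of one given matrix. Here the compression must preserve an optimum over all distributions with the given moments. The linearization in §3.2 resembles the input–output parametrization of feedback loops (Furieri et al. 2019). The tree in §3.3 is that of multipole methods (Barnes and Hut 1986, Greengard and Rokhlin 1987).

## 2. BOUNDS ON RATIONAL PAYOFFS GIVEN MOMENT INFORMATION

### 2.1. The Nevanlinna Parametrization

Put $\hat q_{2a}=q_a$ and $\hat q_{2a+1}=0$ for $0\le a\le n$. Call a real random variable $Y$ *admissible* if its moments up to order $2n$ are $\hat q_0,\dots,\hat q_{2n}$. If $Y$ is admissible, then $Y^2$ is feasible in (1). If $X$ is feasible, then $\sqrt X$ times an independent fair sign is admissible. We therefore study

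$$F(z)=E[1/(Y-z)],\qquad \operatorname{Im}z>0,$$

which satisfies $|F(z)|\le1/\operatorname{Im}z$.

Let $\mathbf H=[\hat q_{a+b}]_{a,b=0}^n$, which is positive semidefinite by (A1). The fast Euclidean algorithm tests a Hankel matrix of this order for singularity, solves nonsingular Hankel systems, and computes Padé approximants, each in $O(n\log^2n)$ operations (Brent et al. 1980).

If $\mathbf H$ is singular, then $E[P(Y)^2]=0$ for some nonzero polynomial $P$ of degree at most $n$, so $Y$ has at most $n$ atoms. Then $F$ is a rational function of degree at most $n$ that vanishes at infinity. It is the Padé approximant determined by $\hat q_0,\dots,\hat q_{2n-1}$, and nothing remains to be optimized. For the rest of this section, assume $\mathbf H\succ0$.

Let $\mathcal E$ be the linear functional with $\mathcal E(y^a)=\hat q_a$ for $a\le2n+1$. Let $P_0,\dots,P_{n+1}$ be its monic orthogonal polynomials, and put

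$$Q_a(z)=\mathcal E\Big(\frac{P_a(y)-P_a(z)}{y-z}\Big),\qquad h=\mathcal E(P_n^2)>0.$$

The recurrence $P_{a+1}=zP_a-\alpha_aP_{a-1}$, in which $\alpha_a>0$, gives

$$Q_{n+1}P_n-Q_nP_{n+1}=h,\qquad \operatorname{Im}\frac{P_{n+1}(z)}{P_n(z)}\ge\operatorname{Im}z,\qquad \frac{P_{n+1}(\mathrm i)}{P_n(\mathrm i)}=\mathrm i\gamma$$

for some $\gamma\ge1$. Define

$$A=-\frac{Q_n}{P_n},\qquad B=\frac{h}{\gamma P_n^2},\qquad C=\frac{P_{n+1}}{\gamma P_n}.$$

Let $\mathcal N$ be the class of holomorphic functions on the upper half-plane with nonnegative imaginary part. Then $C\in\mathcal N$ and $C(\mathrm i)=\mathrm i$. We use three classical facts (Akhiezer 1965, Chapter 3).

*Herglotz.* Every $\tau\in\mathcal N$ equals $\operatorname{Re}\tau(\mathrm i)+\int\kappa(y,z)\,d\nu(y)$ for a unique positive measure $\nu$ on $\mathbb R\cup\{\infty\}$. Its mass is $\operatorname{Im}\tau(\mathrm i)$, and

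$$\kappa(y,z)=\frac{1+yz}{y-z}=z+\frac{1+z^2}{y-z},\qquad\kappa(\infty,z)=z.$$

*Nevanlinna.* The transforms of admissible variables are exactly the functions $-(Q_{n+1}+\tau Q_n)/(P_{n+1}+\tau P_n)$, where $\tau\in\mathcal N$ and $\tau(\mathrm it)/t\to0$ as $t\to\infty$.

*Pick.* Given distinct points $z_1,\dots,z_s$ in the upper half-plane, some $\tau\in\mathcal N$ takes the values $\tau_j$ at these points if and only if

$$\operatorname{Pick}(\tau)=\Big[\frac{\tau_j-\bar\tau_l}{z_j-\bar z_l}\Big]_{j,l=1}^s\succeq0.$$

**LEMMA 1.** *(a) The transform of every admissible variable has the form $A-B/(C+\tau)$ with $\tau\in\mathcal N$. Every function of this form is a pointwise limit of such transforms.*

*(b) If $|\operatorname{Re}z|\le1$ and $0<\operatorname{Im}z\le1$, then for all $y$,*

$$|\kappa(y,z)|,\ |C(z)|\le\frac5{\operatorname{Im}z},\qquad\operatorname{Im}C(z)\ge\frac{\operatorname{Im}z}3,\qquad|B(z)|\le\frac{10}{(\operatorname{Im}z)^2}.$$

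PROOF. (a) Add $Q_n/P_n$ to Nevanlinna's formula, use the identity for $h$, and rescale $\tau$ by $\gamma$. This gives the stated form. An arbitrary $\tau\in\mathcal N$ is $\alpha z+\tau_1(z)$, where $\alpha\ge0$ and $\tau_1\in\mathcal N$ satisfies the growth condition. Replace $\alpha z$ by $\alpha tz/(t-z)$, which lies in $\mathcal N$ and satisfies that condition, and let $t\to\infty$.

(b) The bound on $\kappa$ follows from its second expression. Also,

$$\operatorname{Im}\kappa(y,z)=\frac{(1+y^2)\operatorname{Im}z}{|y-z|^2}\ge\frac{\operatorname{Im}z}{1+|z|^2}.$$

Since $C(\mathrm i)=\mathrm i$, the function $C$ is an average of the functions $\kappa(y,\cdot)$, which gives the bounds on $C$. Finally, take for $\tau$ the constant $-\operatorname{Re}C(z)$, and then real constants tending to infinity. This shows that both $A(z)+\mathrm iB(z)/\operatorname{Im}C(z)$ and $A(z)$ have modulus at most $1/\operatorname{Im}z$. Hence $|B(z)|\le2\operatorname{Im}C(z)/\operatorname{Im}z$. □

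The bounds in (b) involve neither $n$ nor $q$. This is why no condition number appears in our results.

### 2.2. An Exact Semidefinite Formulation

Fix distinct points $z_1,\dots,z_s$ in the upper half-plane, and let $A_j,B_j,C_j$ be the values of $A,B,C$ at $z_j$. Put

$$\mathcal W=\Big\{\Big(\frac{-1}{C_j+\tau(z_j)}\Big)_{j=1}^s:\tau\in\mathcal N\Big\}.$$

For $w\in\mathbb C^s$, put $u_j=1+C_jw_j$ and $D_w=\operatorname{diag}(w)$, and define

$$M(w)=\Big[\frac{w_j\bar u_l-u_j\bar w_l}{z_j-\bar z_l}\Big]_{j,l}=\operatorname{Pick}(w)-D_w\operatorname{Pick}(C)D_w^*.\tag{2}$$

Since $\operatorname{Pick}(C)\succeq0$, the map $M$ is concave in the semidefinite order.

**THEOREM 1 (EXACT COMPRESSION).** *Suppose $\mathbf H\succ0$. Then $\{w:M(w)\succeq0\}=\mathcal W\cup\{0\}$. The closure of the set of vectors $(F(z_j))_j$ arising from admissible variables is*

$$\{(A_j+B_jw_j)_j:M(w)\succeq0\}.$$

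*The condition $M(w)\succeq0$ is equivalent to a Hermitian linear matrix inequality of order $2s$. All the numbers $A_j,B_j,C_j$ can be computed in $O(n\log^2n+s\log^2(2s))$ operations.*

PROOF. If no $w_j$ vanishes, set $\tau_j=-u_j/w_j$, so that $w_j=-1/(C_j+\tau_j)$. Then

$$M(w)=D_w\operatorname{Pick}(\tau)D_w^*.\tag{3}$$

By Pick's theorem, $M(w)\succeq0$ if and only if $w\in\mathcal W$. If instead $M(w)\succeq0$ and some $w_j=0$, then $M(w)_{jj}=0$. Row $j$ therefore vanishes, which forces $w=0$.

The set $\{M\succeq0\}$ is compact, because $|w_j|\le1/\operatorname{Im}C_j$ on $\mathcal W$. The point $0$ is a limit of points of $\mathcal W$. Lemma 1(a) now identifies the closure.

Writing $\operatorname{Pick}(C)=\Theta\Theta^*$ and taking a Schur complement, we see that $M(w)\succeq0$ is equivalent to

$$\begin{bmatrix}\operatorname{Pick}(w)&D_w\Theta\\ \Theta^*D_w^*&I\end{bmatrix}\succeq0.$$

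The polynomials $P_n$ and $P_{n+1}$ solve nonsingular Hankel systems, $Q_n$ is a convolution, and $h$ is an inner product. Fast multipoint evaluation (von zur Gathen and Gerhard 2013, Chapter 10) gives their values at $\mathrm i,z_1,\dots,z_s$ within the stated count. □

Since $E[1/(Y^2-z^2)]=\big(F(z)-\overline{F(-\bar z)}\big)/(2z)$, Theorem 1 gives the exact bounds for every real rational payoff that is bounded at infinity and has simple poles off $[0,\infty)$.

## 3. BOUNDS ON PIECEWISE POLYNOMIAL PAYOFFS

If $\Lambda=0$, the payoff is a polynomial whose price is known. Otherwise we rescale $X$ and $\phi$, at a cost of $O(n+dr)$ operations, so that $k_d=1$ and $\Lambda=1$. The number $E[\phi_d(X)]$ is determined by $q$, so we need only bound the expectation of

$$f(y)=\phi(y^2)-\phi_d(y^2)=\sum_{m=1}^d g_m(y^2)\,\mathbf 1\{y^2\le k_m\}.$$

### 3.1. Approximation with Separated Poles

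The following proposition is proved in the Appendix.

**PROPOSITION 1.** *In $drL^{O(1)}$ operations one can compute distinct points $z_1,\dots,z_s$, with $s\le4dL^2$, and complex numbers $c_1,\dots,c_s$ that have the following properties.*

*(a) The points depend only on $L$ and the breakpoints. They satisfy $|\operatorname{Re}z_j|\le1$ and $2^{-L}\le\operatorname{Im}z_j\le1$, and their imaginary parts take at most $L$ values.*

*(b) For all real $y$, $\big|f(y)-\operatorname{Re}\sum_jc_j/(y-z_j)\big|\le\varepsilon/4$. Moreover, $\sum_j|c_j|\le2^{O(L^2)}$.*

*(c) The matrix $\Gamma=[\mathrm i/(z_j-\bar z_l)]_{j,l}$ satisfies $\Gamma\succeq2^{-O(L^2)}I$.*

If $\mathbf H$ is singular, we evaluate the known function $F$ at these points and obtain $U(\phi)$ within $\varepsilon/4$. Assume again that $\mathbf H\succ0$, and put

$$\beta_j=c_jB_j,\qquad v_0=E[\phi_d(X)]+\operatorname{Re}\sum_jc_jA_j,\qquad V=\sup_{w\in\mathcal W}\operatorname{Re}\sum_j\beta_jw_j.$$

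Lemma 1(a) and Proposition 1(b) give

$$|U(\phi)-v_0-V|\le\varepsilon/4.\tag{4}$$

Let $w^\circ_j=-1/(C_j+\mathrm i)$, the point of $\mathcal W$ that corresponds to the constant $\tau=\mathrm i$. By (3), $M(w^\circ)=2D_{w^\circ}\Gamma D_{w^\circ}^*$, and $|w_j^\circ|\ge1/(1+|C_j|)$. Lemma 1(b) and Proposition 1 therefore provide an absolute integer $c_0$ such that $K=2^{c_0L^2}$ satisfies, for all $j$,

$$K\ge\max\Big\{16,\ \frac1\varepsilon,\ s,\ \sum_l|\beta_l|,\ \frac5{\operatorname{Im}z_j},\ \frac1{\operatorname{Im}C_j},\ 1+|C_j|\Big\},\qquad M(w^\circ)\succeq\frac1KI.\tag{5}$$

Theorem 1 and (4) already give a program whose size is independent of $n$. That program is dense, however, and we next replace it by a sparse one.

### 3.2. A Linear Formulation with Matrix Measures

A *matrix model* consists of a real symmetric $2\times2$ matrix $W_0$ and a finite measure $\Sigma$ on $\mathbb R\cup\{\infty\}$ whose values are real positive semidefinite $2\times2$ matrices. Its *size* is the largest absolute value of an entry of $W_0$ or of the total mass of $\Sigma$. Each entry of $\Sigma$ has total variation at most the size. The *transform* and the *residuals* of the model are

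$$W(z)=W_0+\int\kappa(y,z)\,d\Sigma(y),\qquad e_j=W(z_j)\binom{-C_j}{1}-\binom10.$$

The equations $e_j=0$ are linear in $(W_0,\Sigma)$. The next lemma shows that they describe $\mathcal W$, and that the description is stable under small errors.

**LEMMA 2.** *(a) For each $w\in\mathcal W$ there is a model of size at most $1$ with zero residuals and $W_{11}(z_j)=w_j$ for all $j$.*

*(b) Suppose a model has size at most $2$, and all entries of its residuals have modulus at most $\sigma$, where $\sigma>0$. Then some $w'\in\mathcal W$ satisfies $|w'_j-W_{11}(z_j)|\le8K^{10}\sigma$ for all $j$.*

PROOF. (a) Let $\tau\in\mathcal N$ correspond to $w$, and set

$$W=\frac1{C+\tau}\begin{bmatrix}-1&\tau\\ \tau&C\tau\end{bmatrix}.$$

Its residuals vanish and $W_{11}(z_j)=w_j$. For real $v=(v_1,v_2)'$,

$$\operatorname{Im}(v'Wv)=\frac{|v_1-\tau v_2|^2\operatorname{Im}C+|v_1+Cv_2|^2\operatorname{Im}\tau}{|C+\tau|^2}\ge0.$$

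By Herglotz's theorem and polarization, $W$ is the transform of a model with $W_0=\operatorname{Re}W(\mathrm i)$ and total mass $\operatorname{Im}W(\mathrm i)$. Since $C(\mathrm i)=\mathrm i$ and $|\mathrm i+\tau(\mathrm i)|\ge\max(1,|\tau(\mathrm i)|)$, the size is at most $1$.

(b) Put $w_j=W_{11}(z_j)$, so that $|w_j|\le2+2K\le3K$. Define

$$\widehat W_j=\begin{bmatrix}w_j&u_j\\ u_j&C_ju_j\end{bmatrix},\qquad v_j=\binom{u_j}{-w_j}.$$

The first entry of $e_j$ is $W_{12}(z_j)-u_j$, and the second is $W_{22}(z_j)-C_jW_{12}(z_j)$. Hence the entries of $W(z_j)-\widehat W_j$ have modulus at most $K\sigma$. We also have $\|v_j\|_1\le4K^2$ and $v_j'\widehat W_j=(0,u_j)$, where the prime denotes the transpose without conjugation.

The matrix $G$ with entries

$$G_{jl}=\frac{v_j'\big(W(z_j)-\overline{W(z_l)}\big)\bar v_l}{z_j-\bar z_l}=\int\frac{1+y^2}{(y-z_j)(y-\bar z_l)}\,v_j'\,d\Sigma(y)\,\bar v_l$$

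is positive semidefinite. If every $W(z_j)$ is replaced by $\widehat W_j$, the middle expression becomes $M(w)_{jl}$. Since $|z_j-\bar z_l|\ge2/K$, this changes each entry by at most $16K^6\sigma$. Therefore

$$M(w)\succeq-16sK^6\sigma I\succeq-K^8\sigma I.$$

Let $\lambda=2K^9\sigma$ and $w'=(w+\lambda w^\circ)/(1+\lambda)$. Concavity and (5) give $M(w')\succ0$, so $w'\in\mathcal W$ by Theorem 1. Finally, $|w'_j-w_j|\le\lambda|w_j^\circ-w_j|\le4K\lambda$. □

### 3.3. The Semidefinite Program

Set $\delta=K^{-17}$ and $R=16/\delta$. Let $N=O(L^2)$ be the least integer with $3K4^{-N}\le\delta$.

Say that an interval $I$ with center $x_I$ and half-length $\rho_I$ is *close* to $z$ if $|z-x_I|<2\rho_I$. Starting from $I_0=[-R,R]$, bisect every interval that is close to some $z_j$. Write $I^-$ and $I^+$ for the left and right halves of $I$.

If an interval is close to $z_j$, then so is its parent. At each level, at most two intervals are close to a given $z_j$, and none is once $2\rho_I\le2^{-L}$. The resulting tree thus has depth $O(L^2)$ and $O(dL^4)$ nodes.

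Let $\mathcal I_j$ consist of the nodes that are not close to $z_j$ but whose parent is. These nodes partition $I_0$ and satisfy

$$2\rho_I\le|z_j-x_I|\le5\rho_I,\qquad I\in\mathcal I_j.\tag{6}$$

The variables of the program are:

- the matrix $W_0$;
- real symmetric $2\times2$ matrices $\mu_{I,a}$, for each node $I$ and $0\le a\le2N+1$, which stand for $\int_I((y-x_I)/\rho_I)^a\,d\Sigma(y)$;
- vectors $\xi_j^+,\xi_j^-\in\mathbb R^4$, where we identify $\mathbb R^4$ with $\mathbb C^2$.

Let $\theta$ be the sum of all entries of all the $\xi_j^\pm$. Define the linear expressions

$$\widetilde W_j=W_0+z_j\mu_{I_0,0}+(1+z_j^2)\sum_{I\in\mathcal I_j}\sum_{a=0}^{2N+1}\frac{(-\rho_I)^a}{(x_I-z_j)^{a+1}}\,\mu_{I,a},\qquad\tilde w_j=(\widetilde W_j)_{11}.$$

The program is

$$\begin{aligned}\text{maximize}\quad&v_0+\operatorname{Re}\sum_j\beta_j\tilde w_j-K^{12}\theta\\ \text{subject to}\quad&[\mu_{I,a+b}\pm\mu_{I,a+b+1}]_{a,b=0}^N\succeq0,&&I\text{ a leaf},\\ &\mu_{I,a}=2^{-a}\sum_{\pm}\sum_{b=0}^a\binom ab(\pm1)^{a-b}\mu_{I^\pm,b},&&I\text{ not a leaf},\ a\le 2N+1,\\ &\widetilde W_j\binom{-C_j}1-\binom10=\xi_j^+-\xi_j^-,&&j=1,\dots,s,\\ &\text{entries of }W_0,\ \mu_{I,a}\text{ in }[-2,2],\quad\text{entries of }\xi_j^\pm\text{ in }[0,K^3].\end{aligned}\tag{7}$$

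**LEMMA 3.** *(a) For each $w\in\mathcal W$ there is a feasible point of (7) with $\theta\le8K^2\delta$ and $|\tilde w_j-w_j|\le2\delta$ for all $j$.*

*(b) For each feasible point of (7) there is $w'\in\mathcal W$ with $|\tilde w_j-w'_j|\le K^{11}(\theta+K\delta)$ for all $j$.*

PROOF. Consider first a model of size at most $2$ whose measure is supported on $I_0$, and let $\mu_{I,a}$ be its local moments. The inner sum in $\widetilde W_j$ comes from truncating the geometric series for $1/(y-z_j)$ about $x_I$. By (6), its ratio has modulus at most $1/2$, so the truncation error is at most $2^{-2N-1}K$. Since $|1+z_j^2|\le3$, we have, entrywise,

$$|W(z_j)-\widetilde W_j|\le3K4^{-N}\le\delta.\tag{8}$$

(a) Take the model of Lemma 2(a), and move all mass outside $I_0$ to the point $R$. For $|y|\ge R$ we have $|\kappa(y,z_j)-z_j|\le6/R$, so each entry of $W(z_j)$ changes by at most $12/R\le\delta$.

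Assign mass at a common endpoint of two leaves to one of them. The local moments then satisfy the first two groups of constraints and the bounds. By (8), $\widetilde W_j$ is entrywise within $2\delta$ of the original $W(z_j)$. Each of the $4s$ real residuals is therefore at most $2K\delta$ in absolute value. Let $\xi_j^\pm$ be their positive and negative parts.

(b) Real symmetric matrices $\mu_0,\dots,\mu_{2N+1}$ are the moments of a positive semidefinite matrix measure on $[-1,1]$ if and only if both matrices $[\mu_{a+b}\pm\mu_{a+b+1}]_{a,b=0}^N$ are positive semidefinite (Dette and Studden 2002, after an affine change of variable). Choose such a measure on each leaf, and let $\Sigma$ be their sum.

By the second group of constraints, $\mu_{I,a}$ is the local moment of the sum of the measures on the leaves below $I$. Hence the model has size at most $2$, and (8) holds. The entries of its residuals have modulus at most $\sigma=\theta+K\delta$. Apply Lemma 2(b), and note that $8K^{10}\sigma+\delta\le K^{11}\sigma$. □

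**THEOREM 2 (A PROGRAM OF SIZE INDEPENDENT OF THE NUMBER OF MOMENTS).** *Assume (A1) and (A2). In $O(n\log^2n)+drL^{O(1)}$ operations one can construct a semidefinite program with $O(dL^6)$ variables and matrix inequalities of order $O(L^2)$, whose value is within $\varepsilon\Lambda/2$ of $U(\phi)$.*

PROOF. If $\mathbf H$ is singular, use the constant found in §3.1. Otherwise use (7). It has $O(dL^4)$ nodes with $O(L^2)$ variables each, and $O(s)$ further variables. Proposition 1 and Theorem 1 bound the cost of its data, and writing it down takes $dL^{O(1)}$ further operations.

Let $v_0+V'$ be its value. By Lemma 3(b) and (5), every feasible point has

$$\operatorname{Re}\sum_j\beta_j\tilde w_j\le V+K^{12}(\theta+K\delta).$$

Hence $V'\le V+K^{13}\delta$. By Lemma 3(a),

$$V'\ge V-2K\delta-8K^{14}\delta\ge V-K^{15}\delta.$$

Thus $|V'-V|\le K^{-2}\le\varepsilon/4$, and (4) completes the proof. □

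## 4. THE COMPLEXITY OF THE BOUNDS

We use two results on interior point methods.

*Path following* (Renegar 2001, Theorem 2.4.1). Suppose a bounded convex set has a self-concordant barrier with parameter $\nu$. Suppose we are given the center of a ball contained in the set, taken in its affine hull, whose radius is $\chi$ times the diameter of the set. Then $O(\sqrt\nu\log(\nu/(\chi\eta)))$ Newton steps optimize a linear function within $\eta$ times its range.

*Small treewidth* (Gu and Song 2022, Theorem 6.1, which builds on Dong et al. 2021). Consider a standard-form semidefinite program in a matrix $Z$ of order $p$, with linearly independent constraints. Join two indices if they occur in a common constraint or in a nonzero entry of the objective matrix, and suppose a tree decomposition of width $b$ of this graph is given. Suppose that all feasible $Z$ have norm at most $R_1$, and that some feasible $Z$ satisfies $Z\succeq R_0I$. Then a randomized algorithm finds the value within $\eta R_1$ times the Frobenius norm of the objective matrix, in expected time $p\,b^{O(1)}\,\mathrm{polylog}(pR_1/(R_0\eta))$.

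**THEOREM 3 (COMPLEXITY OF THE BOUNDS).** *Under (A1) and (A2), $U(\phi)$ can be computed within $\varepsilon\Lambda$*

*(a) deterministically, in $O(n\log^2n)+(dr+d^{3/2})L^{O(1)}$ operations;*

*(b) with the randomized solver of Gu and Song, in an expected $O(n\log^2n)+drL^{O(1)}$ operations.*

PROOF. By Theorem 2 it suffices to solve (7) within $\varepsilon/2$. We first find an interior point, and then rearrange the program into stages.

*An interior point.* Take $W_0=0$, and let $\Sigma$ be the identity matrix times the uniform distribution on $I_0$. The entries of the local moments lie in $[-1,1]$. At a leaf $I$, the two block Hankel matrices equal $\rho_I/R$ times

$$\Big[\tfrac12\int_{-1}^1t^{a+b}(1\pm t)\,dt\Big]_{a,b=0}^N,$$

tensored with the $2\times2$ identity. The displayed matrices are positive definite, and their entries are bounded rationals with common denominator $(2N+2)!$. Their determinants, and hence their least eigenvalues, are therefore at least $2^{-L^{O(1)}}$.

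By (8) and (5), the real residuals are at most $4K^2$ in absolute value. Let $\xi_j^\pm$ be their positive and negative parts, each increased by $1$. All inequalities of (7) now hold with margin $2^{-L^{O(1)}}$.

All variables and all objective coefficients in (7) are bounded by $K^{O(1)}$. The equations are linearly independent, because each determines one entry of some $\xi_j^+$, or one entry of some $\mu_{I,a}$ in terms of the children of $I$.

*Stages.* Divide the variables into groups and attach a closed interval to each:

- the moments of a node $I$ receive $[x_I-5\rho_I,\,x_I+5\rho_I]$;
- $W_0$ receives the same interval as the root;
- the pair $\xi_j^\pm$ receives the single point $\operatorname{Re}z_j$.

The groups in any one equation have a point in common. It is $x_I$ for the equations of a parent $I$, and by (6) it is $\operatorname{Re}z_j$ for the equations of $z_j$. Any point lies in at most six node intervals per level, and is the real part of at most $L$ poles. So any point lies in $O(L^2)$ of the intervals.

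Sort the $O(dL^4)$ endpoints of these intervals. For each endpoint, form a *stage* containing a copy of every group whose interval contains it, together with that group's inequalities. Each group occupies consecutive stages, and we equate its consecutive copies. We impose each original equation at one stage that contains all its groups, and attach each objective coefficient to one copy.

The new program is equivalent to (7), has independent equations, and inherits the interior point. Each stage has $L^{O(1)}$ variables, and so, by independence, $L^{O(1)}$ equations. Only consecutive stages are coupled. Copying variables in this way is the conversion technique analyzed by Zhang and Lavaei (2021).

(a) The logarithmic barrier has parameter $dL^{O(1)}$. Since $d\le2^L$, we may take $\chi$ and $\eta$ of the form $2^{-L^{O(1)}}$. Hence $\sqrt d\,L^{O(1)}$ Newton steps suffice.

The Hessian $\mathcal H$ of the barrier is positive definite and block diagonal by stages. If $J$ is the matrix of the equations, then $J\mathcal H^{-1}J'$ is positive definite and block tridiagonal, with blocks of order $L^{O(1)}$. By Cholesky factorization, a Newton step costs $dL^{O(1)}$ operations.

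(b) Collect the inequalities of each stage into one slack matrix. These include the bounds on the variables, so the variables are affine functions of the slack matrix. We may therefore take the slack matrices as the diagonal blocks of a matrix $Z\succeq0$ of order $dL^{O(1)}$, subject to independent linear constraints that each involve at most two consecutive blocks.

Consecutive pairs of blocks form a tree decomposition of width $L^{O(1)}$. The trace of $Z$ is bounded by $K^{O(1)}$, and the interior point gives $R_0\ge2^{-L^{O(1)}}$. The result of Gu and Song, with $\eta=2^{-L^{O(1)}}$, gives a cost of $dL^{O(1)}$. □

## 5. BOUNDS GIVEN MOMENTS AND OBSERVED OPTION PRICES

The constraints of (7) depend only on $q$, $L$ and the breakpoints. Let $\mathcal S$ be their solution set with the added inequality $\theta\le8K^2\delta$. Call a payoff $\psi$ *compatible* if it satisfies (A2) with the same breakpoints and the same $r$. For such a payoff, let $c_j(\psi)$ be $\Lambda(\psi)$ times the coefficients that Proposition 1 gives for $\psi/\Lambda(\psi)$, or zero if $\Lambda(\psi)=0$. Define the affine function

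$$\Phi_\psi=E[\psi_d(X)]+\operatorname{Re}\sum_jc_j(\psi)(A_j+B_j\tilde w_j).$$

**THEOREM 4 (JOINT BOUNDS).** *Suppose $\mathbf H\succ0$. For every $X$ feasible in (1) there is a point of $\mathcal S$, and for every point of $\mathcal S$ there is a feasible $X$, such that*

$$|\Phi_\psi-E[\psi(X)]|\le\varepsilon\Lambda(\psi)\quad\text{for all compatible }\psi\text{ simultaneously}.$$

PROOF. The bounds (5) are uniform over compatible payoffs with $\Lambda(\psi)=1$. Given $X$, use Lemma 1(a) and Lemma 3(a). The error is at most $\varepsilon/4+2K\delta\le\varepsilon$.

Given a point of $\mathcal S$, Lemma 3(b) provides $w'\in\mathcal W$ with $|\tilde w_j-w_j'|\le K^{-3}$. Lemma 1(a) provides an admissible $Y$ with each $F(z_j)$ arbitrarily close to $A_j+B_jw_j'$. Since $\sum_j|c_j(\psi)|$ is uniformly bounded, the error for $X=Y^2$ is at most $\varepsilon/4+K^{-2}$ plus a term that can be made uniformly as small as we wish. □

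Suppose now that calls with strikes among the breakpoints have quoted bid and ask prices. Let $U_t$ be the best upper bound for $\phi$ given the moments and the quotes, when each spread is widened by $t$ on both sides. We set $U_t=-\infty$ if no distribution qualifies.

Each quoted call $\psi$ has $\Lambda(\psi)\le2k_d$. Maximize $\Phi_\phi$ over $\mathcal S$, requiring each $\Phi_\psi$ to lie in its spread widened by $2\varepsilon k_d$. By Theorem 4, the value $\widehat U$ satisfies

$$U_0-\varepsilon\Lambda\le\widehat U\le U_{4\varepsilon k_d}+\varepsilon\Lambda.$$

This program still has $O(dL^6)$ variables.

## 6. CONCLUDING REMARKS

For one asset and a continuous piecewise polynomial payoff, the number of moments affects only a preliminary computation of cost $O(n\log^2n)$. The optimization that follows has size and conditioning governed by the payoff and the accuracy alone.

Our counts are in exact arithmetic, and we make no claim about bit complexity or the floating-point stability of the preliminary computation. The powers of $L$ have not been optimized, and we have not tested the method numerically. Unlike the formulation of Bertsimas and Popescu, ours depends nonlinearly on the moments, and it is approximate for payoffs with kinks.

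## APPENDIX

PROOF OF PROPOSITION 1. Put $t_m=\sqrt{k_m}\le1$, $G_m(\zeta)=g_m(\zeta^2)$ and $\Lambda_m=\sum_a|g_{m,a}|$, so that $\sum_m\Lambda_m=1$. Continuity of $\phi$ gives $G_m(\pm t_m)=0$. On the unit disc, $|G_m|\le\Lambda_m$ and $|G_m'|\le2r\Lambda_m$.

Let $\gamma_m$ be the polygonal path from $t_m$ through $\mathrm it_m$ to $-t_m$. Apply Cauchy's formula on the square formed by $\gamma_m$ and its mirror image. For every real $y$,

$$G_m(y)\,\mathbf 1\{|y|\le t_m\}=\operatorname{Re}\,\frac{\mathrm i}\pi\int_{\gamma_m}\frac{G_m(\zeta)}{y-\zeta}\,d\zeta.\tag{9}$$

At $y=\pm t_m$ the integrand is a polynomial, and both sides vanish.

A point of $\gamma_m$ at height $v$ is at distance $\sqrt2\,v$ from the nearer of $\pm t_m$. Hence, on each of the two sides of $\gamma_m$,

$$\Big|\frac{G_m(\zeta)\,d\zeta}{y-\zeta}\Big|\le4r\Lambda_m\,dv.\tag{10}$$

(a) Discard the part of $\gamma_m$ with $v\le2^{-L}$. Cut each side of the remainder into segments with $H/2<v\le H$, for $H=1,1/2,\dots,2^{1-L}$. The horizontal projection of a segment lies in a subinterval of $[-1,1]$ of length $H/2$. Choose $2L$ points $x$ of the lattice $(H/4L)\mathbb Z$ in that subinterval, and assign the poles $x+\mathrm iH$ to the segment. After repetitions are merged, there are at most $4dL^2$ poles, and (a) holds.

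(b) Let $\ell_j$ be the Lagrange polynomials for the poles of one segment. With the sum and product taken over those poles,

$$\frac1{y-\zeta}-\sum_j\frac{\ell_j(\zeta)}{y-z_j}=\frac1{y-\zeta}\prod_j\frac{\zeta-z_j}{y-z_j}.$$

For $\zeta$ on the segment, $|\zeta-z_j|\le H/\sqrt2$, while $|y-z_j|\ge H$. The product therefore has modulus at most $2^{-L}$.

Let the segment contribute $(\mathrm i/\pi)\int G_m\ell_j\,d\zeta$ to $c_j$. By (9) and (10), discarding and interpolating each cause an error of at most $8r\Lambda_m2^{-L}/\pi$. The total error is at most $6r2^{-L}\le\varepsilon/4$.

On the segment, $|\ell_j|\le(4L)^{2L}$, and $\gamma_m$ has length at most $2\sqrt2$. Hence $\sum_j|c_j|\le2L(4L)^{2L}$.

Each contribution is the integral of a polynomial and costs $rL^{O(1)}$ operations. Lattice points are found by bisection and merged by sorting. This gives the stated operation count.

(c) The matrix $\Gamma$ is positive definite, being the Gram matrix of the functions $e^{\mathrm iz_jt}$ on $(0,\infty)$. Cauchy's determinant formula gives

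$$(\Gamma^{-1})_{jj}=2\operatorname{Im}z_j\prod_{l\ne j}\Big|\frac{z_j-\bar z_l}{z_j-z_l}\Big|^2.$$

Suppose $z_j$ and $z_l$ have heights $H$ and $H'$ and horizontal distance $x$. The corresponding factor equals

$$1+\frac{4HH'}{x^2+(H-H')^2}.$$

We bound the sum of the logarithms of these factors over the whole lattice at height $H'$.

If $H'\ne H$, then $b=|H-H'|\ge\max(H,H')/2$. The sum of $1/(x^2+b^2)$ over a lattice of spacing $\Delta$ is at most $1/b^2+\pi/(\Delta b)$. With $\Delta=H'/(4L)$, the sum of logarithms is at most $16+32\pi L$.

If $H'=H$, the sum is at most

$$2\sum_{a\ge1}\log\Big(1+\frac{64L^2}{a^2}\Big)=2\log\frac{\sinh8\pi L}{8\pi L}\le16\pi L.$$

There are $L$ heights, so $(\Gamma^{-1})_{jj}\le2^{O(L^2)}$. Since $s\le2^{O(L)}$, the least eigenvalue of $\Gamma$ is at least $1/\operatorname{tr}\Gamma^{-1}\ge2^{-O(L^2)}$. □
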